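# Overparametrized Networks Pay for Every Neuron They Need: Exact Learning Curves and the Cost of Ignoring Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, target by target, how well a freely trained shallow ReLU network on the sphere can learn from $n$ noisy samples. Let $E_N(f_*)$ be the error of best approximation of the target by $N$ neurons. Under a mild smoothness condition we prove that **every stationary point** of the training objective, whatever its width and weight decay, has squared error at least $\min_N\{E_N(f_*)^2+N/n\}$, up to a factor $n^{o(1)}$ and an additive $1/n$. Tuned global minimizers attain this value. Here error means test plus in-sample error, or test error alone when the weights are of moderate size. Barron's index of resolvability is therefore the exact learning curve, and neither overparametrization nor a fortunate local minimum improves on it. We apply this to data invariant under a compact group. With infinite data, free training, Data Augmentation (DA) and Feature Averaging (FA) are known to share one mean-field limit. With finite data their exponents differ. A teacher supported on one $k$-dimensional orbit is learned at rate $1/n$ with FA, but only at rate $n^{-(k+3)/(2k+3)}$ by free training. For every invariant target of finite smoothness, the sample complexity of free training is exponential in the smallest orbit dimension. For groups with large orbits, DA removes this curse.

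## 1 Introduction

A practitioner with symmetric data can impose the symmetry, through Data Augmentation (**DA**), Feature Averaging (**FA**) or an Equivariant Architecture (**EA**), or can leave a wide Neural Network (NN) to find it. Maass and Fontbona [16] gave a Mean-Field (**MF**) analysis of this choice. They proved that on symmetric data, from a symmetric initialization, **DA**, **FA** and free training follow the same limiting dynamic. Their analysis uses an infinite sample, and they leave a quantitative comparison of the schemes open. Experiments show that imposing symmetry improves data efficiency [8], and even that it can change scaling exponents [19]. This leads to the question studied here: does a freely trained, feature-learning network obtain the statistical benefit of a symmetry on its own?

Minimax theory cannot answer it. One needs a lower bound for a *given* target, valid for *whatever* network training converges to. We prove such a bound for all targets of mild smoothness, symmetric or not, and show that it is sharp. A trained network pays a variance of about $1/n$ for each neuron that the target requires. A continuous symmetry spreads the required neurons along orbits. Free training then pays for each neuron, whereas **FA** pays once per orbit.

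The upper bound $\min_N\{E_N^2+N/n\}$ goes back to Barron [2]. Rates for overparametrized networks with weight decay are known to be optimal over classes of targets [20, 27], and worst-case lower bounds for stable minima are given in [15]. Target-dependent lower bounds for a path-regularized estimator appear in [29]. The closest work we know is that of Parkinson et al. [21]. For one family of targets, they turn a width lower bound into an exponential sample lower bound for networks that are globally Pareto-optimal in loss and norm. Our result covers all stationary points and a general target, and identifies the exponent.

Gains from invariance have been computed for kernel methods [3, 18, 23]. For feature learning they have been studied for finite groups, where the gain is a multiplicative factor governed by the size of the group [25, 26].

Section 2 introduces the models, their stationary laws and the symmetry-leveraging (SL) techniques. Section 3 states the learning curve of free training, evaluates it on symmetric targets, and compares it with **DA** and **FA**. The appendices discuss limitations and contain all proofs.

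## 2 Preliminaries

### 2.1 Supervised learning with shallow ReLU models

Fix $d\ge2$ and put $s=(d+3)/2$. Let $\mathbb S\subset\mathbb R^{d+1}$ be the unit sphere and $\pi$ its uniform law. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$. We observe
$$Y_i=f_*(X_i)+\xi_i,\qquad i=1,\dots,n,$$
where the $X_i\sim\pi$ and $\xi_i\sim\mathcal N(0,1)$ are all independent. On $\mathbb R^n$ we set $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$, and we identify a function with its values at the $X_i$.

A unit has parameter $(a,w)\in\mathcal Z=\mathbb R\times\mathbb R^{d+1}$. A law $\mu\in\mathcal P_2(\mathcal Z)$ defines a *shallow model* and its *size*:
$$\Phi_\mu(x)=\int a\,(w\cdot x)_+\,d\mu,\qquad |\mu|=\frac12\int(a^2+|w|^2)\,d\mu .$$
We say that $\mu$ has *width* $N$ if it is the empirical measure of $N$ parameters. Any sum $\sum_{i\le N}c_i(w_i\cdot x)_+$ with $w_i\in\mathbb S$ is a model of width $N$ and size $\sum_i|c_i|$. The *error* of $\mu$ is the sum of its test and in-sample errors:
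$$\mathrm{Err}(\mu)=\|\Phi_\mu-f_*\|^2+\|\Phi_\mu-f_*\|_n^2 .$$

The odd part of a shallow model is linear, so we consider even targets. Let $f_{\ge L}$ be the projection of $f$ onto spherical harmonics of degree at least $L$.

**Definition 1 (Targets and teachers).** A *target* is an even function $f\in L^2(\pi)$. It has *smoothness* $r$ if $\sup_{L\ge1}L^r\|f_{\ge L}\|<\infty$, and *exact smoothness* $r$ if $\|f_{\ge L}\|\asymp L^{-r}$. A *teacher* is a target $f(x)=\int|w\cdot x|\,d\nu(w)$, where $\nu$ is an even finite signed measure on $\mathbb S$.

Even functions in the Sobolev space $H^r$ have smoothness $r$. All teachers have smoothness $3/2$ (Lemma 1).

**Definition 2 (Index of resolvability, after [2]).** Let $E_N(f)$ be the infimum of $\|\Phi_\mu-f\|$ over laws of width $N$. We set
$$\mathcal I_n(f)=\min_{N\ge1}\Big\{E_N(f)^2+\frac Nn\Big\}.$$

### 2.2 Free training and stationary laws

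Free training with weight decay $\tau\ge0$ descends the objective
$$R_n^\tau(\mu)=\tfrac12\|Y-\Phi_\mu\|_n^2+\tau|\mu| .$$

**Definition 3 (Stationary law).** Let $\rho_i=Y_i-\Phi_\mu(X_i)$. The law $\mu$ is *stationary* if there is $\tau\ge0$ such that $\mu$-a.e. $(a,w)$ with $aw\ne0$ satisfies
$$\frac1n\sum_i\rho_i(w\cdot X_i)_+=\tau a,\qquad \frac an\sum_i\rho_i\,t_i\,X_i=\tau w .\tag{1}$$
Here the numbers $t_i\in[0,1]$ may depend on $(a,w)$, and $t_i=\mathbf 1\{w\cdot X_i>0\}$ whenever $w\cdot X_i\neq0$.

This covers the global minima, local minima and saddle points of networks of every width, and the equilibria of the noiseless Wasserstein gradient flow. It also covers the accumulation points of bounded runs of multi-pass SGD with standard decreasing steps [5].

### 2.3 Symmetry-leveraging techniques

Let $G\subseteq O(d+1)$ be a closed subgroup with Haar probability $\lambda_G$. It acts on $\mathcal Z$ by $M_g(a,w)=(a,gw)$. Following [16], let $\mu^G=\int M_g\#\mu\,d\lambda_G(g)$. The law $\mu$ is *weakly invariant* (**WI**) if $\mu=\mu^G$. It is *strongly invariant* (**SI**) if it is carried by the fixed points of the action, and such laws encode **EA**s. The **DA** and **FA** objectives are
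$$R_n^{DA,\tau}(\mu)=\int_GR_n^\tau(M_g\#\mu)\,d\lambda_G(g),\qquad R_n^{FA,\tau}(\mu)=R_n^\tau(\mu^G).$$
The three objectives agree on **WI** laws. By convexity, the **DA** and **FA** objectives have the same **WI** minimizers, namely the minimizers of $R_n^\tau$ among **WI** laws [16]. These exist when $\tau>0$, by weak compactness of bounded sets of measures on $\mathbb S$.

Two integers describe the action:
$$m=\min_{w\in\mathbb S}\dim(Gw),\qquad q=d-\max_{w\in\mathbb S}\dim(Gw)=\dim(\mathbb S/G).$$

## 3 Learning curves of overparametrized networks: main results

The abbreviation "w.h.p." means with probability tending to one as $n\to\infty$. The quantities $d,G,f_*,\varepsilon$ are fixed, and constants $c,C>0$ may depend on them.

### 3.1 The exact learning curve of free training

**Theorem 1 (The index of resolvability is exact).**

**(a)** Let $f_*$ have smoothness $1/2$ and let $\varepsilon>0$. Then w.h.p. **every** stationary law $\mu$ satisfies
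$$\|\Phi_\mu-f_*\|^2+\min\Big\{\|\Phi_\mu-f_*\|_n^2,\ \frac{|\mu|^2}{n}\Big\}\ \ge\ n^{-\varepsilon}\,\mathcal I_n(f_*)-\frac1n .$$

**(b)** Let $f_*$ have smoothness $3/2$. There are deterministic $N_n$ and $\tau_n>0$ such that w.h.p. every minimizer $\mu$ of $R_n^{\tau_n}$ among laws of width $N_n$ is stationary and satisfies
$$\mathrm{Err}(\mu)+\frac{|\mu|^2}{n}\le(\log n)^C\,\mathcal I_n(f_*).$$

In particular, for every target of smoothness $3/2$,
$$\frac1n+\inf_{\mu\text{ stationary}}\mathrm{Err}(\mu)=n^{o(1)}\,\mathcal I_n(f_*)\qquad\text{in probability}.$$
The event in (a) does not depend on the width, the weight decay or the initialization. All three may be chosen by an oracle who knows the target and the sample.

**Remark 1.** If accuracy $\eta$ requires $N(\eta)$ neurons, then $\mathcal I_n\ge\min\{\eta^2,N(\eta)/n\}$. So every lower bound on width becomes a lower bound on sample size, even for infinitely wide networks.

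**Remark 2.** Part (a) bounds the test error alone whenever $|\mu|^2\le n^{1-2\varepsilon}\mathcal I_n(f_*)$. For the positive-dimensional examples below, this allows the size to grow as a power of $n$. The second term on the left cannot simply be dropped. At $\tau=0$ every interpolant is stationary, and adding thin ridges through the data to a good approximant of $f_*$ gives interpolants with arbitrarily small test error.

The proof of (a) has three ingredients.

- The target forces neurons into about $n\mathcal I_n$ small cells of the sphere. These cells are fixed before the noise is drawn.
- By (1), each neuron is a critical point of $w\mapsto\frac1n\sum_i\rho_i(w\cdot X_i)_+$ on $\mathbb S$, and all these critical points have value $\pm\tau$.
- If the error is small, then on a typical cell this function is a pure noise field plus, nearly, a polynomial. By Yomdin's quantitative Sard theorem, a polynomial has too few near-critical values to level the noise.

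The network must therefore fit the noise in many cells, at a cost of about $1/n$ each.

### 3.2 Free training on symmetric targets

**Theorem 2 (Symmetric targets need many neurons).**

**(a)** Let $f_*$ be a teacher whose measure $\nu$ is carried by finitely many compact submanifolds of dimension at most $k$. Then
$$\mathcal I_n(f_*)\le C\,n^{-\frac{k+3}{2k+3}}\log^2n .$$
Suppose also that, near some point, $\nu$ has a continuous nonvanishing density on a $k$-dimensional submanifold. Then $\mathcal I_n(f_*)\ge c\,n^{-\frac{k+3}{2k+3}}/\log n$.

**(b)** Let $m\ge1$. **Every** $G$-invariant target satisfies $E_N(f_*)\ge c\,\|(f_*)_{\ge CN^{1/m}}\|$. If it has exact smoothness $r$, then
$$\mathcal I_n(f_*)\ge c\,n^{-\frac{2r}{2r+m}}.$$

**(c)** Let $q\ge1$ and $0<r<s$. Some $G$-invariant target of smoothness $r$ satisfies $\mathcal I_n(f_*)\ge c\,n^{-\frac{2r}{2r+d}}$ for all $n$.

By Theorem 1 these are bounds on free training, with $r\ge1/2$ in (b) and (c). The rate in (c) is the classical rate for smoothness $r$ *without* symmetry. In the worst case, free training thus gains nothing in the exponent from any non-transitive group.

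Width lower bounds for particular symmetric functions are well known [7, 11, 13]; see also [17]. Part (b) shows that the phenomenon affects all invariant targets.

**Remark 3.** Part (a) separates the two notions of invariance of [16]. An **SI** teacher is carried by the sphere of $G$-fixed vectors. Free training attains the rate belonging to the dimension of that sphere without knowing $G$, in line with the adaptivity found by Bach [1]. A **WI** teacher is spread over whole orbits, and free training pays for their dimension.

### 3.3 What SL techniques recover

**Proposition 1 (FA pays once per orbit).** Let $N=N_n\le n$ and $\tau=\sqrt N/n$. Suppose that a deterministic law $\mu_0$ of width $N$ satisfies $|\mu_0|^2\le N$ and $\|\Phi_{\mu_0^G}-f_*\|^2\le N/n$. Then w.h.p. every minimizer $\mu$ of $R_n^{FA,\tau}$ among laws of width $N$ satisfies
$$\mathrm{Err}(\mu^G)+\frac{|\mu|^2}n\le C\,\frac{N\log^5n}{n}.$$

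A network trained with **DA** needs as many neurons as a free one. Nevertheless it does not pay for them in samples.

**Theorem 3 (DA and FA at infinite width).** Let $f_*$ be $G$-invariant. In each case below there is a deterministic $\tau_n>0$ such that w.h.p. every **WI** minimizer $\mu$ of $R_n^{DA,\tau_n}$, or equivalently of $R_n^{FA,\tau_n}$, satisfies the stated bound.

**(a)** If $f_*$ is a teacher, then $\mathrm{Err}(\mu)\le(\log n)^C\,n^{-\frac{q+m+3}{2q+m+3}}$.

**(b)** Let $q<m+3$ and $\bar q=q\,\frac{d+3}{m+3}$. If $|f_*|\le1$ and $f_*$ has smoothness $r\in(0,s)$, then
$$\|\mathrm{clip}(\Phi_\mu)-f_*\|^2+\|\Phi_\mu-f_*\|_n^2\le C\,n^{-\frac{2r}{2r+\bar q}}\log n,$$
where $\mathrm{clip}$ truncates predictions to $[-1,1]$.

Combining these results gives the finite-sample comparison.

**Corollary 1.** Up to factors $n^{o(1)}$, squared errors on invariant targets are as follows.

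| Target | Best stationary law of free training | With $G$ enforced |
|---|---|---|
| Teacher on finitely many orbits, of largest dimension $k\ge1$ | $=n^{-\frac{k+3}{2k+3}}$ | $\le n^{-1}$ (**FA**) |
| Teacher with a nonzero continuous density on $\mathbb S$ | $=n^{-\frac{d+3}{2d+3}}$ | $\le n^{-\frac{q+m+3}{2q+m+3}}$ (**DA**, **FA**) |
| Bounded by 1, exact smoothness $r\in[\frac12,s)$, with $m\ge1$ and $q<m+3$ | $\ge n^{-\frac{2r}{2r+m}}$ | $\le n^{-\frac{2r}{2r+\bar q}}$ (**DA**, **FA**, clipped) |

In the second row the exponent strictly improves for every infinite $G$, because then $q<d$.

**Example 1.** Let $G=O(D)$, $D\ge2$, rotate a pair of vectors $x\in\mathbb R^{D\times2}$ simultaneously. Then $d=2D-1$, $m=D-1$, $q=2$ and $\bar q<4$. Take any target from the third row. To reach squared error $\eta^2$, free training needs $\eta^{-2-(D-1)/r+o(1)}$ samples. With **DA**, $\eta^{-2-4/r}$ samples suffice as $\eta\to0$. The first exponent grows linearly with $D$, and the second does not depend on $D$.

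## 4 Conclusion

We identified the best error that free training of a shallow ReLU network can reach at stationarity, for each individual target. It is the value predicted by counting the neurons that the target needs. As a consequence, the equivalence of free training, **DA** and **FA** in [16] belongs to the infinite-data limit. At finite sample size, continuous symmetries separate the learning exponents, by an amount that can grow without bound with the dimension. It would be interesting to find the corresponding curves for early-stopped training and for multi-layer units, which can compute invariants internally.

## A Scope and limitations

- **Model.** We treat ReLU units without bias, uniform inputs on the sphere and Gaussian label noise. The proof uses that the ReLU transform is invertible on even functions, fact (F1) below. It does not cover networks with biases on bounded Euclidean domains.
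- **Asymptotics.** The dimension is fixed, and the lower bound loses a factor $n^\varepsilon$.
- **Optimization.** The lower bound concerns stationary laws. It says nothing about early stopping or Langevin dynamics at positive temperature. The upper bounds concern global minimizers and carry no claim about training time.
- **Clipping.** Theorem 3(b) clips predictions at test time. All other results concern the network itself.

## B Auxiliary results

### B.1 Results quoted from the literature

Let $\pi_n$ be the empirical law of the $X_i$. Let $\mathcal D$ be the class of functions $x\mapsto\pm x_l\mathbf 1\{w\cdot x>0\}$, with $1\le l\le d+1$ and $w\in\mathbb R^{d+1}$. Define
$$\mathcal Ah(w)=\int(w\cdot x)_+\,h(x)\,d\pi(x),\qquad \mathcal A_nv(w)=\frac1n\sum_iv_i\,(w\cdot X_i)_+ .$$

**(F1)** [1, App. D.2] The operator $\mathcal A$ multiplies harmonics of degree $l$ by a number $\lambda_l$. One has $|\lambda_l|\asymp(1+l)^{-s}$ for even $l$, and $\lambda_l=0$ for odd $l\ge3$. Hence $\mathcal A:L^2\to H^s$ is bounded. On even functions it is an isomorphism $H^t\to H^{t+s}$ for every real $t$.

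**(F2)** [28, Ch. 1] There is an integer $N_0=N_0(d)$ with the following property. For every polynomial $P$ on $\mathbb R^d$ of degree at most $\lceil s\rceil$ and all $K,\varrho>0$, the set $\{P(y):|y|\le\varrho,\ |\nabla P(y)|\le K\}$ is covered by $N_0$ intervals of length $K\varrho$.

**(F3)** [6, Thm. 5.1] Suppose that a class of sets picks out at most $e^\kappa$ subsets of any $2n$ points. With probability at least $1-n^{-2}$, for every set $S$ in the class, each of $\pi(S)$ and $\pi_n(S)$ is at most twice the other plus $C(\kappa+\log n)/n$.

**(F4)** [24, §2.6 and §2.14] The maximal inequalities for VC classes give, with $C=C(d)$, for $h\in L^2$ and fixed points $x_1,\dots,x_j\in\mathbb S$,
$$\mathbb E\sup_{\varphi\in\mathcal D}|\langle h,\varphi\rangle_n-\langle h,\varphi\rangle|\le\frac{C\|h\|}{\sqrt n},\qquad \mathbb E\sup_{\varphi\in\mathcal D}\Big|\sum_{i\le j}\xi_i\varphi(x_i)\Big|\le C\sqrt j .$$

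**(F5)** For $L\geq1$, the $G$-invariant spherical polynomials of degree at most $L$ form a space of dimension at most $CL^q$ [9, 23]. There are harmonic multipliers $S_L$ with values in $[0,1]$, equal to $1$ on degrees $\le L$ and to $0$ on degrees $\ge2L$, that are bounded on $L^\infty$ uniformly in $L$. Moreover $S_Lf\to f$ uniformly for continuous $f$ [10, §2.6].

### B.2 Localization in parameter space

We use the $d+1$ charts $\kappa(u)=(u_1,\dots,1,\dots,u_d)/\sqrt{1+|u|^2}$, one for each position of the $1$. The sets $\pm\kappa([-1,1]^d)$ cover $\mathbb S$.

Given a chart and $\psi\in C_c^\infty((-4,4)^d)$, let $\tilde\psi$ be the even function on $\mathbb S$ with $\tilde\psi(\pm\kappa(u))=\psi(u)$, extended by zero. Let $h_\psi$ be the even function with $\mathcal Ah_\psi=\tilde\psi$. By (F1) and Fubini's theorem,
$$\|h_\psi\|\asymp\|\psi\|_{H^s},\qquad\|h_\psi\|_{H^{-s}}\asymp\|\psi\|_{L^2},\qquad\langle\Phi_\mu,h_\psi\rangle=\int a|w|\,\tilde\psi(w/|w|)\,d\mu .\tag2$$
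Fix one function $\zeta\in C_c^\infty((-2,2)^d)$ per chart, such that the $\tilde\zeta$ sum to $1$.

A *cube of level* $j\ge0$ is a chart together with a dyadic cube $Q\subset[-3,3]^d$ of side $\delta=2^{-j}$. Let $Q^*$ be the open concentric cube of side $3\delta$, and let $U_Q=\pm\kappa(Q^*)$. At each level these sets have bounded overlap. We call $Q$ *empty* for $\mu$ if $\mu\{aw\ne0,\ w/|w|\in U_Q\}=0$.

A *cutoff* for $Q$ is a function $b\in C_c^\infty(Q^*)$ with $|\partial^\alpha b|\le C_\alpha\delta^{-|\alpha|}$. By translating and rescaling a single function, we fix cutoffs $b_Q\ge0$ whose sum over a level is at most $1$, and equals $1$ on $(-2,2)^d$.

Let $\Pi_Q$ be Lagrange interpolation by polynomials of degree at most $\lceil s\rceil$, at a rescaled copy in $Q$ of a fixed unisolvent set. Write $|\cdot|_{H^s(Q^*)}$ for the top-order Sobolev seminorm, which is the Slobodeckij seminorm when $s\notin\mathbb N$. For $\psi_Q\in C_c^\infty(Q^*)$, a cutoff $b$, and sums over one chart and level, we have:
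$$\|\psi_Q\|_\infty\le C\delta^{3/2}\|\psi_Q\|_{H^s},\qquad\Big\|\sum\psi_Q\Big\|_{H^s}^2+\delta^{-2s}\Big\|\sum\psi_Q\Big\|_{L^2}^2\le C\sum\|\psi_Q\|_{H^s}^2,\tag3$$
$$\|b\phi\|_{H^s}\le C\big(|\phi|_{H^s(Q^*)}+\delta^{-s}\|\phi\|_{L^2(Q^*)}\big),\qquad\sum|\phi|^2_{H^s(Q^*)}\le C\|\phi\|^2_{H^s((-4,4)^d)},\tag4$$
$$\|b(\phi-\Pi_Q\phi)\|_{H^s}+\delta^{-1/2}\,\mathrm{Lip}(\phi-\Pi_Q\phi;Q^*)\le C|\phi|_{H^s(Q^*)}.\tag5$$
The single-cube estimates follow by scaling from $\delta=1$, since $s-d/2=3/2$. At that scale they are the Poincaré inequality, the embedding $H^s\subset C^1$, multiplication by smooth functions, and the Bramble–Hilbert lemma [12]. The summed estimates follow from bounded overlap. In particular, (4) shows that cutoffs have $H^s$ norm at most $C\delta^{-3/2}$.

The *energy* of a target $f$ in $Q$ is
$$e(Q)=\sup\big\{\langle f,h_\psi\rangle^2:\ \psi\in C_c^\infty(Q^*),\ \|\psi\|_{H^s}\le1\big\}.$$
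It measures the cost of placing no neuron in $U_Q$. If $Q'\subset Q$, then $e(Q')\le e(Q)$.

**Lemma 1.** Fix a level, of side $\delta$, and let sums run over cubes of that level.

1. For every $\mu$, $\ \sum_{Q\text{ empty}}e(Q)\le C\|\Phi_\mu-f\|^2$.
2. $\sum_Qe(Q)\ge c\|f_{\ge1/\delta}\|^2$. If $f$ has smoothness $r<s$, then $\sum_Qe(Q)\le C\delta^{2r}$.
3. For a teacher, $e(Q)\le C\delta^3|\nu|(U_Q)^2$. Hence teachers have smoothness $3/2$.

Apart from the constant in $C\delta^{2r}$, the constants depend only on $d$.

*Proof.* Work in one chart. Choose admissible $\psi_Q$ that nearly attain $e(Q)$, put $c_Q=\langle f,h_{\psi_Q}\rangle$, and let $\psi=\sum c_Q\psi_Q$.

If the sum runs over the empty cubes, (2) and (3) give
$$\sum c_Q^2=\langle f-\Phi_\mu,h_\psi\rangle\le C\|f-\Phi_\mu\|\Big(\sum c_Q^2\Big)^{1/2}.$$
This proves 1. If it runs over all cubes, they give
$$\sum c_Q^2\le\|f_{\ge1/\delta}\|\,\|h_\psi\|+\|f-f_{\ge1/\delta}\|_{H^s}\|h_\psi\|_{H^{-s}}\le C(\delta^r+\delta^{r-s}\delta^s)\Big(\sum c_Q^2\Big)^{1/2}.$$
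This proves the upper bound in 2.

For the lower bound, let $h$ be a finite sum of harmonic components of $f$ of degree at least $1/\delta$, and let $\phi=\mathcal Ah$. Then $\|\phi\|_{H^s}+\delta^{-s}\|\phi\|\le C\|h\|$. With $\psi_Q=\zeta b_Q\,(\phi\circ\kappa)$ we have $h=\sum h_{\psi_Q}$, the sum running over all charts. By (4) and Cauchy–Schwarz, $\|h\|^2=\langle f,h\rangle\le C(\sum e(Q))^{1/2}\|h\|$. Now let $h\to f_{\ge1/\delta}$.

For a teacher, $\langle f,h_\psi\rangle=2\int\tilde\psi\,d\nu$, so (3) gives the bound in 3. Summing it over $Q$ and using 2 gives the smoothness. ∎

### B.3 The index of resolvability counts cubes

Call a cube *heavy* if $e(Q)>1/n$ for the target $f_*$, and *light* otherwise. Ancestors of heavy cubes are heavy. Let $T_j$ be the number of heavy cubes of level $j$, and $T=\sum_jT_j$. If $f_*$ has smoothness $1/2$, Lemma 1 gives
$$T_j\le Cn2^{-j}.\tag6$$
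Hence there is an integer $J\le\log_2n+C$ such that $T_j=0$ for $j\ge J$. The next construction is a dual form of the adaptive partitions of [4].

**Lemma 2.** Let $f_*$ have smoothness $1/2$. Then
$$\frac{cT}{n\log n}\le\mathcal I_n(f_*)\le\frac{C(1+T)\log n}{n}.$$
More precisely, some $\mu_0$ of width at most $C(1+T)$ satisfies $\|\Phi_{\mu_0}-f_*\|^2\le C(1+T)\log n/n$. If $f_*$ has smoothness $3/2$, then also $|\mu_0|^2\le C(1+T)\log n$.

*Proof.* A law of width $N$ leaves all but $CN$ cubes of each level empty. By Lemma 1, $E_N^2\ge c(T_j-CN)/n$, so $\mathcal I_n\ge cT_j/n$ for every $j$. Summing over $j<J$ gives the lower bound.

For the upper bound, fix a chart and let $\chi_j$ be the sum of the $b_Q$ over its heavy cubes of level $j$. Since $\chi_J=0$, telescoping gives
$$\zeta=\sum_{j\le J}\zeta\,\chi_0\cdots\chi_{j-1}(1-\chi_j)=\sum_{j\le J}\ \sum_{Q\text{ light of level }j}\beta_Q,\qquad\beta_Q=\zeta\,\chi_0\cdots\chi_{j-1}\,b_Q .$$
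Each $\beta_Q$ is a cutoff, by Leibniz's rule, because $0\le\chi_i\le1$ and $\sum_{i<j}2^i\le2^j$. If $j\ge1$ and $\beta_Q\ne0$, then $Q^*$ meets the enlargement of a heavy cube of level $j-1$. So the family $\mathcal L$ of cubes with $\beta_Q\ne0$, over all charts, has at most $C(1+T)$ members.

For smooth even $\phi$, write
$$\sum_{Q\in\mathcal L}\big\langle f_*,h_{\beta_Q\Pi_Q(\phi\circ\kappa)}\big\rangle=\sum_ic_i\,\phi(w_i),$$
where the $w_i\in\mathbb S$ are the images of the interpolation nodes. Let $\Phi_{\mu_0}(x)=\frac12\sum_ic_i|w_i\cdot x|$. This model has width at most $C|\mathcal L|$ and size $\sum|c_i|$.

Let $h$ be smooth and even, and $\phi=\mathcal Ah$. Then $\langle\Phi_{\mu_0},h\rangle=\sum c_i\phi(w_i)$ and $h=\sum_{\mathcal L}h_{\beta_Q(\phi\circ\kappa)}$. By (5), and by (4) applied at each level,
$$|\langle f_*-\Phi_{\mu_0},h\rangle|\le C\sum_{Q\in\mathcal L}e(Q)^{1/2}\,|\phi\circ\kappa|_{H^s(Q^*)}\le C\sqrt{\frac{|\mathcal L|(J+1)}n}\;\|h\| .$$
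Since $f_*-\Phi_{\mu_0}$ is even, this is the claimed error bound.

The product of $\beta_Q$ with a Lagrange basis polynomial is a cutoff. So each coefficient attached to $Q$ is at most $Ce(Q)^{1/2}\delta_Q^{-3/2}$ in absolute value. Under smoothness $3/2$, Lemma 1 gives
$$|\mu_0|^2\le C|\mathcal L|\sum_{Q\in\mathcal L}\delta_Q^{-3}e(Q)\le C|\mathcal L|(J+1).\qquad∎$$

### B.4 Empirical and population norms

Let $\mathcal C$ be the set of mixtures of elements of $\mathcal D$. Since $(w\cdot x)_+=\sum_lw_lx_l\mathbf 1\{w\cdot x>0\}$, we have $\Phi_\mu\in C|\mu|\,\mathcal C$. The next estimate is of the type found in [14, 22], and its proof uses Maurey's sampling argument.

**Lemma 3.** W.h.p., for all $H\in\mathcal C$, each of $\|H\|^2$ and $\|H\|_n^2$ is at most $C$ times the other plus $C\log^3n/n$.

*Proof.* Fix a dyadic $t\in[n^{-1/2},1]$ and let $p=\lceil32t^{-2}\log(4n)\rceil$. Average $p$ independent draws from the mixture defining $H$. By Hoeffding's inequality, some realization $H'$ satisfies $|H'-H|\le t/4$ outside a set of $(\pi+\pi_n)$-measure at most $1/n$.

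As $H'$ ranges over averages of $p$ elements of $\mathcal D$, the sets $\{|H'|>3t/4\}$ pick out at most $n^{Cp}$ subsets of $2n$ points. By (F3), with probability at least $1-n^{-2}$, every $H\in\mathcal C$ satisfies
$$\pi_n(|H|>t)\le2\,\pi(|H|>t/2)+\frac{C\log^2n}{nt^2},$$
and also the same inequality with $\pi$ and $\pi_n$ exchanged. Multiply by $t^2$ and sum over the $O(\log n)$ values of $t$. Values of $|H|$ below $2n^{-1/2}$ contribute at most $4/n$. ∎

## C Proofs of the main results

Throughout, $\Delta=\Phi_\mu-f_*$.

### C.1 Proof of Theorem 1(a)

**Step 1: choice of a scale.** Let $p=4N_0+1$, with $N_0$ from (F2). Choose an integer $\ell\ge1$ with $4^dp\le2^{\varepsilon\ell}$. Call a cube of level $j$ *rich* if it contains at least $4^dp$ heavy cubes of level $j+\ell$. Let $\mathcal Q$ be a largest family of rich cubes with a common chart and level. Write $M=|\mathcal Q|$, and let $\delta$ be their side.

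Counting heavy cubes through their ancestors gives
$$T_{j+\ell}\le4^dp\,T_j+(d+1)2^{d\ell}M .$$
Iterating, $T_j\le C(1+M)2^{\varepsilon j}$. Since $J\le\log_2n+C$, Lemma 2 yields
$$\mathcal I_n(f_*)\le C\,n^\varepsilon\log n\ \frac{1+M}n .\tag7$$
In Steps 2–5 we show that w.h.p. every stationary law satisfies
$$M\le C\,n^{\varepsilon/2}\log^4n\ \big(1+n\,\mathrm{Err}(\mu)\big).\tag8$$
We may assume $M\ge\log^2n$. Rich cubes are heavy, so (6) gives
$$n\delta\ge cM\ge c\log^2n .\tag9$$
In each $Q\in\mathcal Q$, choose heavy cubes $Q_1,\dots,Q_p$, lying $\ell$ levels below $Q$, whose integer indices agree modulo $4$. The sets $Q_i^*$ have disjoint closures, contained in $Q^*$. All these choices are deterministic.

**Step 2: a stability estimate.** For a Lipschitz function $\phi$ on $\mathbb S$, define the seminorm
$$[\phi]_Q=\delta^{-1/2}\max_{\varsigma=\pm1}\ \inf_{\deg P\le\lceil s\rceil}\mathrm{Lip}\big(\phi\circ(\varsigma\kappa)-P;\,Q^*\big).$$
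By (F1), (4) and (5), $\sum_{Q\in\mathcal Q}[\mathcal Ah]_Q^2\le C\|h\|^2$ for all $h\in L^2$. We claim that on the event of Lemma 3, which depends only on the $X_i$,
$$\sum_{Q\in\mathcal Q}[\mathcal A_nv]_Q^2\le C\log^3n\ \|v\|_n^2\qquad\text{for all }v\in\mathbb R^n .\tag{10}$$

On a cube, the Lipschitz seminorm is the $L^\infty$ norm of the gradient. By $L^1$–$L^\infty$ duality, $(\sum_Q[\phi]_Q^2)^{1/2}$ is therefore the supremum of the linear functionals
$$\Lambda(\phi)=\delta^{-1/2}\sum_{Q\in\mathcal Q}c_Q\int_{Q^*}\nabla\big(\phi\circ(\varsigma_Q\kappa)\big)\cdot V_Q\,du .$$
Here $\sum c_Q^2\le1$, $\varsigma_Q=\pm1$, and the vector fields $V_Q$ satisfy $\|V_Q\|_{L^1}\le1$ and annihilate the gradients of polynomials of degree at most $\lceil s\rceil$.

For such a functional, let $H(x)=\Lambda\big(w\mapsto(w\cdot x)_+\big)$. Then $\Lambda(\mathcal A_nv)=\langle v,H\rangle_n$ and $\Lambda(\mathcal Ah)=\langle h,H\rangle$. The second identity shows that $\|H\|\le C$. Differentiating the ReLU shows that $H\in C\sqrt{M/\delta}\;\mathcal C$. By Lemma 3 and (9),
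$$\|H\|_n^2\le C+\frac{CM\log^3n}{n\delta}\le C\log^3n .$$
Cauchy–Schwarz now gives (10).

**Step 3: the noise field often resembles a staircase.** Say that $X_i$ *cuts* $Q$ if $u\mapsto\kappa(u)\cdot X_i$ vanishes somewhere on $Q^*$. This has probability at most $C_1\delta$, where $C_1=C_1(d)$. We first show that if at most $2C_1n\delta$ of the $X_i$ cut $Q$, then
$$\mathbb E_\xi\big[\sqrt n\,\mathcal A_n\xi\big]_Q\le K_0\tag{11}$$
for some $K_0=K_0(d)$.

Fix $\varsigma$. The indices that do not cut $Q$ contribute a function $u\mapsto Z\cdot\kappa(u)$, where $Z$ is a Gaussian vector with $\mathbb E|Z|\le1$. In Lipschitz seminorm on $Q^*$, this function is within $C\delta|Z|$ of an affine one. By (F4), the other indices contribute a function whose Lipschitz constant has mean at most $C\sqrt\delta$. This proves (11).

Put $K=2K_0+2$. Choose a *staircase* $\psi_Q\in C_c^\infty(Q^*)$ with
$$\psi_Q=7K\sqrt d\,\delta^{3/2}\,i\quad\text{on }Q_i^*,\qquad i=1,\dots,p .$$
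After rescaling there are finitely many configurations $(Q_i)$. We can therefore ensure that $\|\psi_Q\|_{H^s}\le C$, so that $h_Q=h_{\psi_Q}$ satisfies $\|h_Q\|\le C$. For $v\in\mathbb R^n$ define
$$\gamma_Q(v)=\min\Big\{1,\ \big(K-[\sqrt n\,\mathcal A_nv-\tilde\psi_Q]_Q\big)_+\Big\},\qquad\Gamma(v)=\Big(\sum_{Q\in\mathcal Q}\gamma_Q(v)^2\Big)^{1/2}.$$
By (10),
$$|\Gamma(v)-\Gamma(v')|\le C\log^{3/2}n\ \sqrt n\,\|v-v'\|_n .\tag{12}$$

Call $Q$ *good* if the following three conditions on the $X_i$ hold:

- at most $2C_1n\delta$ of the $X_i$ cut $Q$;
- $\|h_Q\|_n^2\le\varepsilon\log n$;
- $[\mathcal A_nh_Q-\tilde\psi_Q]_Q\le1$.

The first fails with probability at most $C/(n\delta)$, by Chebyshev's inequality. The second fails with probability at most $C/\log n$, by Markov's inequality. For the third, recall that $\tilde\psi_Q=\mathcal Ah_Q$, so
$$[\mathcal A_nh_Q-\tilde\psi_Q]_Q\le C\delta^{-1/2}\sup_{\varphi\in\mathcal D}|\langle h_Q,\varphi\rangle_n-\langle h_Q,\varphi\rangle| .$$
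By (F4), it fails with probability at most $C/\sqrt{n\delta}$. In view of (9) and Markov's inequality, w.h.p. at least $M/2$ cubes are good.

Condition on inputs $X_i$ for which this and (10) hold. Let $Q$ be good. By (11), the symmetric set $S=\{v:[\sqrt n\mathcal A_nv]_Q\le2K_0\}$ has standard Gaussian measure at least $1/2$. The vector $v_Q=(h_Q(X_i)/\sqrt n)_i$ has squared Euclidean norm at most $\varepsilon\log n$. The Gaussian shift formula and the symmetry of $S$ give
$$\mathbb P_\xi(\xi\in v_Q+S)\ge e^{-|v_Q|^2/2}\,\mathbb P_\xi(\xi\in S)\ge\tfrac12n^{-\varepsilon/2}.$$
On this event $[\sqrt n\mathcal A_n\xi-\tilde\psi_Q]_Q\le2K_0+1$, so $\gamma_Q(\xi)=1$. Hence $\mathbb E_\xi\Gamma(\xi)^2\ge\frac14Mn^{-\varepsilon/2}$.

By (12) and the Gaussian Poincaré inequality, $\mathrm{Var}_\xi\,\Gamma(\xi)\le C\log^3n$. Chebyshev's inequality then shows that w.h.p.
$$\Gamma(\xi)\ge\tfrac12\sqrt M\,n^{-\varepsilon/4}-C\log^2n .\tag{13}$$

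**Step 4: stationarity rules out staircases.** Almost surely, any $d+1$ of the $X_i$ are linearly independent. Assume this. Let $\mu$ be stationary with residual $\rho$, and put $F=\mathcal A_n\rho$. We claim that
$$\gamma_Q(\rho)=0\quad\text{whenever none of }Q_1,\dots,Q_p\text{ is empty}.\tag{14}$$

Consider a unit with $aw\ne0$ that satisfies (1), and write $w/|w|=\varsigma\kappa(u)$. Equations (1) give $F(w)=\tau a$ and $aF(w)=\tau|w|^2$. If $\tau>0$ they force $|a|=|w|$. In all cases,
$$F(\varsigma\kappa(u))\in\{\tau,-\tau\}.$$

The vectors $X_i$ orthogonal to $w$ are linearly independent, so every sign pattern on them occurs arbitrarily near $w$. Hence $\frac1n\sum_i\rho_it_iX_i$ is a convex combination of the gradients of $F$ on the open cones of linearity adjacent to $w$. By (1) this vector is parallel to $w$, so it is orthogonal to the sphere. It follows that **zero is a convex combination of limits at $u$ of gradients of $F\circ(\varsigma\kappa)$.**

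Suppose now that no $Q_i$ is empty and that $\gamma_Q(\rho)>0$. Each $Q_i^*$ contains a point $u_i$ with the two properties just established. Since $p=4N_0+1$, some $N_0+1$ of these points share the same sign $\varsigma$ and the same value $b\in\{\pm\tau\}$. Let $u_Q$ be the center of $Q$, and use the coordinate $y=(u-u_Q)/\delta$, so that $|y|\le2\sqrt d$ on $Q^*$. Because $[\sqrt nF-\tilde\psi_Q]_Q<K$, on $Q^*$ we can write
$$\delta^{-3/2}\sqrt n\,\big(F(\varsigma\kappa(u))-b\big)=\delta^{-3/2}\psi_Q(u)+P(y)+R(y).$$
Here $P$ is a polynomial of degree at most $\lceil s\rceil$, and $R$ is $K$-Lipschitz with $R(0)=0$.

At each selected point $y_i$ the left side vanishes, and $\psi_Q$ is locally constant. The two properties therefore give
$$|\nabla P(y_i)|\le K,\qquad\big|P(y_i)+7K\sqrt d\;i\big|\le2K\sqrt d .$$
These $N_0+1$ values of $P$ are at mutual distance at least $3K\sqrt d$. By (F2) they lie in $N_0$ intervals of length $2K\sqrt d$. This contradiction proves (14).

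**Step 5: the bound on the error.** By (14), $\Gamma(\rho)^2$ is at most the number of empty heavy cubes at the level of the $Q_i$. By Lemma 1 this number is at most $Cn\|\Delta\|^2$. On the sample, $\xi-\rho=\Delta$. So (12) gives
$$\Gamma(\xi)\le C\sqrt n\,\|\Delta\|+C\log^{3/2}n\ \sqrt n\,\|\Delta\|_n .$$
Together with (13), this proves (8). None of the events used depends on $\mu$ or $\tau$. By (7), w.h.p. every stationary law satisfies
$$\mathcal I_n(f_*)\le Cn^{2\varepsilon}\big(\|\Delta\|^2+\|\Delta\|_n^2+1/n\big).\tag{15}$$

**Step 6: replacing the in-sample error by the size.** For each dyadic $B\in[1,2\sqrt n]$, let $f_B$ be the $L^2$ projection of $f_*$ onto the compact convex set $\{\Phi_\mu:|\mu|\le B\}$. By Markov's inequality, w.h.p. $\|f_B-f_*\|_n^2\le\log^2n\,\|f_B-f_*\|^2$ for all these $B$.

If $|\mu|\le\sqrt n$, take the least such $B\ge|\mu|$. Then $\|f_B-f_*\|\le\|\Delta\|$. Applying Lemma 3 to $\Phi_\mu-f_B\in CB\,\mathcal C$ gives
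$$\|\Delta\|_n^2\le C\log^3n\,\Big(\|\Delta\|^2+\frac{1+|\mu|^2}n\Big).$$
If $|\mu|>\sqrt n$, then $|\mu|^2/n>1\ge c\,\mathcal I_n(f_*)$. In both cases (15) holds with $|\mu|^2/n$ in place of $\|\Delta\|_n^2$ and $n^{3\varepsilon}$ in place of $n^{2\varepsilon}$. Running the argument with $\varepsilon/4$ in place of $\varepsilon$ completes the proof. ∎

### C.2 Proofs of Proposition 1 and Theorem 1(b)

*Proof of Proposition 1.* This is the parameter-counting argument of [2]. In this proof let $\Delta=\Phi_{\mu^G}-f_*$ and $\Delta_0=\Phi_{\mu_0^G}-f_*$. Minimality gives
$$\tfrac12\|\Delta\|_n^2+\tau|\mu|\le\tfrac12\|\Delta_0\|_n^2+\tau|\mu_0|+\langle\xi,\Delta-\Delta_0\rangle_n .\tag{16}$$
W.h.p. $\|\Delta_0\|_n^2\le N\log n/n$, $\|\xi\|_n\le2$ and $\|Y\|_n^2\le\log n$. Comparing with the zero network shows that $|\mu|\le n^2$.

The averaged models of width $N$ and size at most $n^2$ have a $1/n$-net, in the uniform norm, with at most $n^{CN}$ elements. A Gaussian union bound over this net gives, w.h.p.,
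$$\langle\xi,\Delta-\Delta_0\rangle_n\le C\sqrt{\frac{N\log n}n}\,\Big(\|\Delta-\Delta_0\|_n+\frac1n\Big)+\frac2n .$$
Since $\tau|\mu_0|\le N/n$, (16) yields $\|\Delta\|_n^2+\tau|\mu|\le CN\log n/n$. In particular $|\mu|\le C\sqrt N\log n$. Lemma 3, applied to $\Delta-\Delta_0$, then gives $\|\Delta\|^2\le CN\log^5n/n$. ∎

*Proof of Theorem 1(b).* Take $G$ trivial and $N=\lceil C(1+T)\log n\rceil$. Lemma 2 supplies $\mu_0$, and also gives $N/n\le C\log^2n\;\mathcal I_n(f_*)$. Since $T_j\le C\min\{2^{jd},n2^{-3j}\}$, we have $N\le n$ for large $n$. So Proposition 1 applies. Minimizers exist by coercivity, and they satisfy (1) by the chain rule for Clarke subdifferentials. ∎

### C.3 Proof of Theorem 2

**(a)** Fix a level, of side $\delta$. For a heavy cube, $U_Q$ meets one of the submanifolds, so there are at most $C\delta^{-k}$ heavy cubes. By Lemma 1, a heavy cube also has $|\nu|(U_Q)\ge c\,n^{-1/2}\delta^{-3/2}$, so there are at most $C\sqrt n\,\delta^{3/2}$ of them. The smaller of these two bounds is at most $Cn^{k/(2k+3)}$. Hence $T\le Cn^{k/(2k+3)}\log n$.

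Under the additional assumption, fix a small piece of the submanifold near which the density has constant sign and is bounded away from zero. For small $\delta$, at least $c\delta^{-k}$ cubes meet this piece. Test each of them with a nonnegative cutoff equal to $1$ on the doubled cube. Since $\nu$ is even, this gives $e(Q)\ge c\,\delta^{3+2k}$. These cubes are heavy when $\delta$ is a large constant multiple of $n^{-1/(2k+3)}$. Hence $T\ge cn^{k/(2k+3)}$. Both claims now follow from Lemma 2.

**(b)** For all $w\in\mathbb S$ and all cubes $Q$ of side $\delta$,
$$\lambda_G\{g:gw\in U_Q\}\le C\delta^m .\tag{17}$$
Indeed, the map $g\mapsto gw$ has rank at least $m$ everywhere. Near each point of $G\times\mathbb S$, some $m$ coordinates of $gw$ can therefore be completed to a coordinate system in $g$, with Jacobian bounded below uniformly in $w$. A finite cover of $G\times\mathbb S$ gives (17).

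Let $\mu$ have width $N$, and choose the largest dyadic $\delta\le1$ with $CN\delta^m\le1/2$. For $g\sim\lambda_G$, each cube of side $\delta$ is empty for $M_g\#\mu$ with probability at least $1/2$. Since $f_*$ is invariant, $M_g\#\mu$ has the same test error as $\mu$. Taking expectations in Lemma 1,
$$\|\Delta\|^2\ge c\sum_Qe(Q)\ge c\,\|(f_*)_{\ge1/\delta}\|^2 .$$
This is the first claim. The second follows by minimizing $cN^{-2r/m}+N/n$ over $N$.

**(c)** Since $q\ge1$, the group $\pm G$ is not transitive on $\mathbb S$. So there is a nonconstant smooth even invariant function $\theta$. Let $\chi$ be a smooth function of $|\nabla\theta|^2$ with values in $[0,1]$, which vanishes near $\{\nabla\theta=0\}$ and equals $1$ on a nonempty open set. For $\omega\ge1$ put
$$\nu_\omega=\chi\cos(\omega\theta),\qquad f_\omega=\omega^s\mathcal A\nu_\omega .$$
Integration by parts along $\nabla\theta$ gives $\|\nu_\omega\|_{H^{-t}}\le C_t\,\omega^{-t}$ for integers $t\ge0$, and hence for all $t\ge0$ by interpolation. Thus $\|f_\omega\|\le C$ and $\|f_\omega\|_{H^s}\le C\omega^s$.

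For a large constant $\Omega$, let $f_*=\sum_{i\ge0}\Omega^{-ir}f_{\Omega^i}$. This target is invariant. It has smoothness $r$, because
$$\|(f_*)_{\ge L}\|\le C\sum_i\Omega^{-ir}\min\{1,(\Omega^i/L)^s\}\le CL^{-r}.$$

Let $\omega=\Omega^j$ be large, and let $\delta$ be dyadic and comparable to a small multiple of $1/\omega$. In some chart, at least $c\omega^d$ cubes of side $\delta$ satisfy $\nu_\omega\ge1/2$ on $U_Q$. If $\mu$ has width at most $c'\omega^d$, at least half of them are empty. Let $\psi$ be the sum of the $b_Q$ over these empty cubes. Then $0\le\tilde\psi\le1$, $\int\tilde\psi\,d\pi\ge c$ and $\|h_\psi\|\le C\omega^s$, with constants independent of $\Omega$.

For every density $\nu$ we have $\langle\mathcal A\nu,h_\psi\rangle=\langle\nu,\tilde\psi\rangle$. Use this for the terms $i\le j$, and Cauchy–Schwarz for the terms $i>j$. This gives
$$\langle f_*-\Phi_\mu,h_\psi\rangle=\langle f_*,h_\psi\rangle\ge c\,\omega^{s-r}-\sum_{i<j}\Omega^{i(s-r)}-C\omega^s\sum_{i>j}\Omega^{-ir}\ge\frac c2\,\omega^{s-r}$$
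once $\Omega$ is large enough. Hence $\|\Delta\|\ge c\,\omega^{-r}$. It follows that $E_N(f_*)\ge cN^{-r/d}$ for all $N$, which gives the claim. ∎

### C.4 Proof of Theorem 3

Put $t=(m+3)/2$, and let $\mathcal F$ be the set of models of **WI** laws of size at most $1$. It is convex and symmetric. By (17), the measure $\nu$ representing the even part of $\Phi\in\mathcal F$ satisfies $|\nu|(U_Q)\le C\delta^m$. So its energies at a given level sum to at most $C\delta^{m+3}$. The odd part of $\Phi$ is linear, so Lemma 1 gives
$$\|\Phi_{\ge L}\|\le CL^{-t}\qquad\text{for all }\Phi\in\mathcal F,\ L\ge1 .\tag{18}$$

Let $V$ be the space of invariant polynomials of degree at most $2L$, and let $\mathcal U=(\mathrm{Id}-S_L)\mathcal F$. Suppose that
$$\mathbb E\sup_{u\in\mathcal U}|\langle\xi,u\rangle_n|\le W,\qquad\text{and set }\tau=2W\log n .$$
Let $\mu_0$ be a deterministic **WI** law with $|\mu_0|\le B$, and put $\Delta_0=\Phi_{\mu_0}-f_*$. Inequality (16) holds for every **WI** minimizer $\mu$.

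Let $\mathsf P$ be the orthogonal projection of $\mathbb R^n$ onto the value vectors of $V$. Then
$$\langle\xi,\Delta-\Delta_0\rangle_n\le\|\mathsf P\xi\|_n\,\|\Delta-\Delta_0\|_n+(|\mu|+B)\sup_{u\in\mathcal U}|\langle\xi-\mathsf P\xi,u\rangle_n| .$$
Given the $X_i$, the vector $\mathsf P\xi$ is centered and independent of $\xi-\mathsf P\xi$. By Jensen's inequality, the last supremum therefore has mean at most $W$, so it is at most $\tau/2$ w.h.p. Also $\mathbb E\|\mathsf P\xi\|_n^2\le CL^q/n$ by (F5). With Markov's inequality, (16) gives w.h.p.
$$\|\Delta\|_n^2+\tau|\mu|\le C\log n\,\Big(\|\Delta_0\|^2+WB+\frac{L^q}n\Big).\tag{19}$$

**(a)** Take $\Phi_{\mu_0}=f_*$, a constant $B\ge1$, and $L=\lceil n^{1/(2q+m+3)}\rceil$. Elements of $\mathcal U$ are mixtures of the functions
$$\pm(\mathrm{Id}-S_L)\int_G(gw\cdot x)_+\,d\lambda_G(g),\qquad w\in\mathbb S .$$
By (F5) these functions are uniformly bounded and uniformly Lipschitz in $w$. By (18) their $L^2$ norms are at most $CL^{-t}$. Bernstein's inequality on a $1/n$-net of $\mathbb S$ bounds the expected supremum by
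$$C\Big(L^{-t}\sqrt{\frac{\log n}n}+\frac{\log n}n\Big).$$
We may thus take $W=CL^q\log n/n$. Then (19) gives $|\mu|\le C$ and $\|\Delta\|_n^2\le CL^q\log^2n/n$. Lemma 3, applied to $\Delta$, bounds the test error. Finally $L^q/n\asymp n^{-(q+m+3)/(2q+m+3)}$.

**(b)** Every $u=(\mathrm{Id}-S_L)\Phi\in\mathcal U$ is the uniformly convergent sum of the blocks $(S_{2^{j+1}L}-S_{2^jL})\Phi$, $j\ge0$. The $j$-th block has norm at most $C(2^jL)^{-t}$ and lies in a fixed space of dimension at most $C(2^jL)^q$. Apply Cauchy–Schwarz in an orthonormal basis of each such space and sum over $j$, using $q<2t$. This shows that we may take $W=CL^{q/2-t}/\sqrt n$.

Let $\eta=n^{-r/(2r+\bar q)}$ and $L=\lceil\eta^{-s/(rt)}\rceil$. Let $f_0$ be the projection of $f_*$ onto degrees below $\eta^{-1/r}$, so that $\|f_0-f_*\|\le C\eta$. By (F1), $f_0=\mathcal A\nu_0$ for an invariant density $\nu_0$ with $\|\nu_0\|\le B:=C\eta^{1-s/r}$. Hence $f_0=\Phi_{\mu_0}$ for a **WI** law of size at most $B$. Since $\bar q=qs/t$,
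$$BL^{-t}\asymp\eta,\qquad L^q/n\asymp WB\asymp\eta^2 .$$
So (19) gives $\|\Delta\|_n^2\le C\eta^2\log n$ and $|\mu|\le CB$.

It remains to bound the clipped test error. Write $\Delta-\Delta_0=v+u$ with $v\in V$ and $u\in CB\,\mathcal U$. By (18), $\|u\|\le C\eta$. For a function $h$ put $\bar h=\min\{|h|,1\}$; this operation is subadditive.

The map $y\mapsto\min\{y^2,1\}$ is $2$-Lipschitz. Symmetrization and contraction give
$$\mathbb E\sup_{u\in CB\,\mathcal U}\big(\|\bar u\|_n^2-\|\bar u\|^2\big)\le CWB\le C\eta^2 .$$
Hence w.h.p. $\|\bar u\|_n^2\le C\eta^2\log n$ for all such $u$.

The sets $\{|v|>y\}$, with $v\in V$ and $y>0$, have VC dimension at most $CL^q$. Integrating (F3) against $2y\,dy$ over $(0,1)$ gives, w.h.p.,
$$\|\bar v\|^2\le2\|\bar v\|_n^2+C\eta^2\log n\qquad\text{for all }v\in V .$$
Moreover $\|\bar v\|_n\le\|\Delta\|_n+\|\Delta_0\|_n+\|\bar u\|_n$, and w.h.p. $\|\Delta_0\|_n^2\le C\eta^2\log n$. Therefore
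$$\|\bar\Delta\|\le\|\bar v\|+\|u\|+\|\Delta_0\|\le C\eta\sqrt{\log n}.$$
Since $|f_*|\le1$, we have $|\mathrm{clip}(\Phi_\mu)-f_*|\le2\bar\Delta$, which completes the proof. ∎
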